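# The Price of Variance Reduction for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling the frequencies of random features lowers the variance of kernel estimates without adding bias. We prove that, beyond orthogonality, this can require a polynomial loss in worst-case accuracy, and we determine the trade-off. Our main setting is random Fourier features for the Gaussian kernel, with dimension $d\to\infty$, polynomially many frequencies $m$, and variance averaged over isotropic Gaussian inputs. The variance splits into terms of even degree. Suppose the expected uniform error on a ball must stay below $\varepsilon\gtrsim\sqrt{d/m}$. Then, over all couplings and up to logarithmic factors, the term of degree $2\ell$ can be removed if and only if $m\varepsilon\gg d^\ell$. This gives the exact limiting variance of the best coupling away from the thresholds. For $m=d^\alpha$ with non-integer $\alpha>2$, every asymptotically variance-optimal coupling has polynomially larger uniform error than independent sampling. We also prove a finite-dimensional reversal for attention. For orthogonal features and tokens uniform on spheres, the norm coupling that maximises kernel variance uniquely minimises the attention cost proposed by Reid et al. (2024).

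## 1 Introduction

Random Fourier features (RFFs) estimate a stationary kernel on $\mathbb R^d$ by averaging $m$ random cosines (Rahimi and Recht, 2007). With independent frequencies they offer two guarantees. At each input, the variance is $O(1/m)$. Over an entire ball of inputs, the error is $O(\sqrt{d/m})$ (Sriperumbudur and Szabó, 2015). The second guarantee is needed when inputs are chosen after the features are drawn, as in Bayesian optimisation or training with frozen features.

**Couplings.** Any joint law of the frequencies with the correct marginals gives an unbiased estimator. Orthogonal frequencies are the standard example (Yu et al., 2016). Rowland et al. (2018) and Reid et al. (2024) treat the choice of joint law as multi-marginal optimal transport (OT). The latter solve the problem for the norms of two orthogonal frequencies (for RFFs, at small input separation). They also observe that lower variance need not improve predictions, and argue that other costs deserve attention.

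**Limitations of previous results.** Existing theory suggests that variance and concentration improve together. Orthogonal features retain exponential tail bounds and uniform convergence (Lin et al., 2020). In fixed dimension, discrepancy methods combine the strengths of Monte Carlo and quasi-Monte Carlo (Bansal and Jiang, 2024). For $m>d$, further gains have been sought from near-orthogonal ensembles (Lin et al., 2020) and polynomial quadrature (Dao et al., 2017). Optimality theorems such as those of Reid et al. (2023, 2024) concern variance alone, within restricted families of couplings. These works leave a basic question unanswered: *how much variance can a coupling remove before it must give up the uniform guarantee?*

**Our contributions.** Items 1–3 concern Gaussian-kernel RFFs with $d\to\infty$ and $m$ polynomial in $d$.

1. We prove that every coupling whose variance falls a fixed amount below the level left by removing all degrees less than $2\ell$ has uniform error at least $d^\ell/m$, up to logarithms. We give a corresponding lower bound on high moments (**Sec. 3.1**).
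2. We construct couplings that match the uniform bound up to logarithms. This solves the OT problem under a uniform error budget, to leading order and away from the thresholds (**Sec. 3.2**).
3. We deduce that variance-optimal couplings lose to independent sampling in uniform error when $m=d^\alpha$ with non-integer $\alpha>2$. Among couplings that keep the independent rate up to a logarithm, orthogonal features remain optimal for non-integer $1<\alpha<3$ (**Sec. 3.3**).
4. For orthogonal features and tokens uniform on spheres, we exactly solve the multi-marginal norm problem for the attention cost of Reid et al. (2024) (**Sec. 4**).

The main text explains the arguments. Complete proofs are in the appendices.

## 2 Preliminaries

**The estimator.** Let $\gamma=\mathcal N(0,I_d)$. Write $\Lambda_m(\gamma)$ for the set of joint laws of $\omega_1,\dots,\omega_m$ whose marginals are all $\gamma$. Define
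$$k(z)=e^{-\|z\|^2/2},\qquad \widehat k(z)=\frac1m\sum_{i=1}^m\cos(\omega_i^\top z),\qquad \Delta=\widehat k-k,$$
where $z$ is the difference of two inputs.

Fix $0<\rho<R$ and $A>1$. Asymptotic statements assume $d\to\infty$ and $d\le m\le d^A$. Constants $c,C>0$ may depend on all fixed parameters, but not on $d$, $m$ or the coupling.

**Cost functions.** Put $\lambda=\rho^2/d$ and draw $Z\sim\mathcal N(0,\lambda I_d)$ independently of the frequencies, so that $\|Z\|$ concentrates at $\rho$. For $\mu\in\Lambda_m(\gamma)$, let
$$V(\mu)=\mathbb E\,\Delta(Z)^2,\qquad M_p(\mu)=\big(\mathbb E|\Delta(Z)|^p\big)^{1/p},\qquad U(\mu)=\mathbb E\sup_{\|z\|\le R}|\Delta(z)|.$$

The *variance* $V$ is the mean squared error of an off-diagonal Gram matrix entry on isotropic Gaussian data. The *uniform error* $U$ also has a downstream meaning. After one observation $y$ at the origin with noise variance $\sigma^2$, the approximate Gaussian process posterior mean has error exactly $y\Delta(z)/(1+\sigma^2)$ at $z$.

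Always $U\le2$. For independent frequencies, symmetrisation and contraction give
$$U\le4R\sqrt{d/m}.\tag{1}$$

**Variance levels.** Define
$$v_j=e^{-\rho^2}\frac{\rho^{4j}}{(2j)!},\qquad \tau_\ell=\sum_{j>\ell}v_j .$$
For $\|z\|=\rho$, the number $v_j$ is the squared norm of the degree-$2j$ Hermite component of $\omega\mapsto\cos(\omega^\top z)$. Independent frequencies have $mV\to\tau_0$. Independent orthogonal blocks with $m/d\to\infty$ have $mV\to\tau_1$ (App. B.3).

**The constrained OT problem.** We study
$$V^*(\varepsilon)=\inf\{V(\mu):\mu\in\Lambda_m(\gamma),\ U(\mu)\le\varepsilon\}.\tag{2}$$
Directions and norms may be coupled arbitrarily.

## 3 Random Fourier features

### 3.1 Low variance forces large errors

**An example.** When $d$ is a power of four, $\mathbb R^d$ contains $d/2+1$ mutually unbiased orthonormal bases (Cameron and Seidel, 1973). Their union integrates even polynomials of degree four exactly on the sphere, which makes it an attractive set of frequency directions. But let $z$ point along one of them. Almost all projections $\omega_i^\top z$ are then close to $\pm\|z\|$, so $\widehat k(z)\approx\cos\|z\|$. The error is of constant order. With the same number of independent frequencies it would be $O(d^{-1/2})$.

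Our first theorem shows that no choice of coupling avoids this effect.

**Theorem 3.1 (The price of variance reduction).** *Fix an integer $\ell\ge1$ and $\delta>0$. For all sufficiently large $d$, every $\mu\in\Lambda_m(\gamma)$ with*
$$mV(\mu)\le\tau_{\ell-1}-\delta\tag{3}$$
*satisfies*
$$U(\mu)\ge\frac{c\,d^\ell}{m(\log d)^{2\ell}},\qquad\text{and}\qquad M_p(\mu)\ge\frac{c\,p^\ell}{m(\log d)^{2\ell}}\quad\text{for }(\log d)^3\le p\le d.$$
*If in addition $m=O(d^\ell)$, then $U(\mu)\ge c$.*

*Proof sketch.* The degree-$2j$ part of the variance is an average of errors in a weighted $2j$th moment, each measured along one frequency direction. Along its own direction, a frequency contributes about $d^j/m$. Removing this part of the variance requires the other frequencies to produce a deficit of the same size.

We bound $s^{2j}$ from below by a bounded trigonometric polynomial of small bandwidth. This test function discards the single large contribution but still detects the deficit. It is a combination of cosines, so the deficit must appear in the kernel error. See App. A. ∎

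Isolating diagonal terms goes back to Welch (1974) and Delsarte et al. (1977). Band-limited minorants are also classical (Vaaler, 1985). Here the minorant lets us bound the off-diagonal contribution by the *error of the estimator*, which can be far smaller than the bound from positivity alone.

For $\ell=1$, the lower bound on $U$ is below $\sqrt{d/m}$, consistent with the good behaviour of orthogonal features. For $\ell\ge2$ and $m=O(d^\ell)$, Eq. 3 rules out convergence of $U$ to zero. Independent frequencies also have $M_p=O(\sqrt{p/m})$, so Eq. 3 forces larger $p$th moments once $p^{2\ell-1}\gg m(\log d)^{4\ell}$.

### 3.2 Solving the constrained OT problem

The lower bound is sharp up to logarithms.

**Theorem 3.2 (Optimal variance under a uniform error budget).** *Fix an integer $\ell\ge1$. Suppose $(\log d)\sqrt{d/m}\le\varepsilon\le2$ and*
$$\frac{m\varepsilon}{d^\ell(\log d)^2}\to\infty,\qquad \frac{m\varepsilon(\log d)^{2\ell+2}}{d^{\ell+1}}\to0 .$$
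*Then $mV^*(\varepsilon)\to\tau_\ell$.*

For the upper bound we use independent blocks of size $O(d^\ell)$. We build them from dual BCH codes, a standard source of limited independence (Alon et al., 1986) and cubature rules (Victoir, 2004; Kuperberg, 2006; see also Dillon, 2025). Monotone transport turns the code bits into exactly Gaussian coordinates.

> **Definition 3.3 (Code-block RFFs).** Fix integers $\ell,M\ge1$. Set $n=Md$, and let $Q$ be the power of two with $4n<Q\le8n$. A block has $b=Q^\ell$ frequencies, indexed by $a\in\mathbb F_Q^\ell$.
>
> 1. Draw distinct $x_1,\dots,x_n\in\mathbb F_Q\setminus\{0\}$ uniformly, and independent uniform signs $\sigma_1,\dots,\sigma_n$.
> 2. Put $P_a(x)=\sum_{r=1}^{\ell}a_rx^{2r-1}$ and $s_i^a=\sigma_i(-1)^{\operatorname{Tr}P_a(x_i)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
> 3. Cut $\mathbb R$ into consecutive intervals $I_0,\dots,I_M$, where $I_h$ has Gaussian mass $\binom Mh2^{-M}$. Split $s^a$ into $d$ groups of $M$ signs. If a group contains $h$ plus signs, draw the corresponding coordinate of $\omega_a$ from $\mathcal N(0,1)$ conditioned on $I_h$. These draws are independent given the signs.
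>
> Take $\lfloor m/b\rfloor$ independent blocks and apply an independent Haar orthogonal matrix to each. Draw the remaining frequencies independently from $\gamma$.

**Theorem 3.4 (Matching construction).** *For every $\ell\ge1$ and $\delta\in(0,1)$ there is an $M$ such that, for large $d$, code-block RFFs form a coupling with*
$$mV\le\tau_\ell+\delta+C\frac{d^\ell}{m}+o(1),\qquad U\le C\left(\sqrt{\frac{d\log d}{m}}+\frac{d^\ell(\log d)^2}{m}\right).$$

*Proof sketch.* A block almost cancels Hermite degrees up to $2\ell$ and does not appreciably amplify higher degrees. The uniform error needs more care. Bernstein's inequality with a net gives a second term of order $bd/m$, which is too large by a factor $d$. However, the Hessian of a block sum has operator norm $O(b\log d)$. Second-order concentration on the sphere (Bobkov et al., 2017) then recovers the missing factor. See App. B. ∎

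*Proof of Thm. 3.2.* Suppose a feasible coupling has $mV\le\tau_\ell-\delta$ for infinitely many $d$. Thm. 3.1 at level $\ell+1$ gives $m\varepsilon\ge cd^{\ell+1}/(\log d)^{2\ell+2}$, a contradiction.

Conversely, for each fixed $\delta$, the coupling of Thm. 3.4 has $U=o(\varepsilon)$. Also $d^\ell/m\to0$, because $\varepsilon\le2$. Hence $\limsup mV^*(\varepsilon)\le\tau_\ell+\delta$. ∎

### 3.3 Consequences

Call a sequence of couplings *variance-optimal* if $V(\mu)/V^*(2)\to1$.

**Corollary 3.5 (The two objectives conflict).** *Let $m=d^{\alpha+o(1)}$, where $\alpha>1$ is not an integer.*

1. *If $\alpha>2$, the uniform error of every variance-optimal sequence exceeds that of independent sampling by a factor of at least*
$$d^{\lfloor\alpha\rfloor-(\alpha+1)/2-o(1)},$$
*which grows polynomially.*
2. *Subject to $U\le(\log d)\sqrt{d/m}$, the optimal value of $mV$ tends to $\tau_{\lfloor(\alpha+1)/2\rfloor}$. For $\alpha<3$, independent orthogonal blocks meet this constraint and attain the limit.*

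*Proof.* Thm. 3.2 with $\varepsilon=2$ shows that a variance-optimal sequence has $mV\to\tau_{\lfloor\alpha\rfloor}$. It therefore satisfies Eq. 3 with $\ell=\lfloor\alpha\rfloor$. Compare Thm. 3.1 with Eq. 1, noting that $(\alpha+1)/2<\lfloor\alpha\rfloor$ when $\alpha>2$. For part 2, apply Thm. 3.2 with $m\varepsilon=d^{(\alpha+1)/2+o(1)}$. Orthogonal blocks are treated in App. B.3. ∎

| Range of $\alpha$ | Best $mV$ without a constraint | Best $mV$ with $U\le(\log d)\sqrt{d/m}$ | Loss factor in part 1, up to $d^{o(1)}$ |
|---|---|---|---|
| $(1,2)$ | $\tau_1$ | $\tau_1$ | – |
| $(2,3)$ | $\tau_2$ | $\tau_1$ | $d^{(3-\alpha)/2}$ |
| $(3,4)$ | $\tau_3$ | $\tau_2$ | $d^{(5-\alpha)/2}$ |
| $(4,5)$ | $\tau_4$ | $\tau_2$ | $d^{(7-\alpha)/2}$ |

**Learned couplings.** Numerical OT solvers often represent a coupling as a differentiable function of Gaussian noise. The copulas of Reid et al. (2024) are an example. Thm. 3.1 limits what a stable representation can achieve.

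**Corollary 3.6 (Lipschitz samplers).** *Suppose $\mu\in\Lambda_m(\gamma)$ is the image of a standard Gaussian vector under an $L$-Lipschitz map into Euclidean space $\mathbb R^{md}$. If Eq. 3 holds and $d$ is large, then*
$$L^2m\ge c\,d^{2\ell-1}/(\log d)^{4\ell}.$$

*Proof.* As a function of the noise, $\Delta(z)$ is centred and $(L\|z\|/\sqrt m)$-Lipschitz. Gaussian concentration and $(\mathbb E\|Z\|^d)^{1/d}\le C$ give $M_d\le CL\sqrt{d/m}$. Apply Thm. 3.1 with $p=d$. ∎

In particular, for $2<\alpha<3$, no sampler with bounded Lipschitz constant improves on orthogonality at leading order, although better couplings exist.

## 4 Random Laplace features and attention

For attention, a conflict with variance already appears within one orthogonal block. Let $2\le m\le d$. Take Haar-distributed orthonormal directions, independent of the norms, and couple the norms arbitrarily with $\chi_d$ marginals. Performers (Choromanski et al., 2021) estimate $e^{q^\top y_j}$ by
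$$X_j=\frac1m\sum_{i=1}^m\exp\left(\omega_i^\top(q+y_j)-\tfrac12\|q\|^2-\tfrac12\|y_j\|^2\right).$$

**Two costs.** Let the query $q$ and the keys $y_1,\dots,y_N$, with $N\ge2$, be independent. The query is uniform on the sphere of radius $r_q>0$, and the keys are uniform on the sphere of radius $r_y>0$. Define
$$\mathcal K=\mathbb E_{q,y}\operatorname{Var}X_1,\qquad \mathcal A=\mathbb E_{q,y}\left[\frac1N\sum_j\operatorname{Var}X_j-\frac1{N^2}\sum_{j,j'}\operatorname{Cov}(X_j,X_{j'})\right].$$
The bracket is the attention cost in Eq. 8 of Reid et al. (2024). It is a proxy for the error after row normalisation, derived by an expansion that assumes equal kernel means.

Those authors note that equal norms maximise kernel variance, and find experimentally that they improve attention. Their *pairwise norm coupling* instead uses independent pairs of negative monotone norms.

**Theorem 4.1 (Exact solution for the attention cost).** *In this setting, for all $2\le m\le d$ and all positive radii, making all norms equal is the unique minimiser of $\mathcal A$ and the unique maximiser of $\mathcal K$ among norm couplings. Pairwise norm coupling has strictly smaller $\mathcal K$ and strictly larger $\mathcal A$ than independent norms.*

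*Proof sketch.* Up to constants, each cost is a sum over pairs of a power series in two squared norms. The coefficients are all nonnegative for $\mathcal K$ and all nonpositive for $\mathcal A$. Equal norms maximise every mixed moment at once. See App. C. ∎

## 5 Discussion and outlook

**Choosing the cost.** For high-dimensional Gaussian RFFs, the product $m\varepsilon$ determines how much variance can be removed. Orthogonality costs essentially nothing in uniform error. The next level becomes available at about $d^2$ frequencies, but is compatible with the independent rate only at about $d^3$. The proof also locates the bad inputs: they are Gaussian perturbations of multiples of the frequencies themselves.

**Scope.** The loss concerns adaptively chosen inputs and very rare events. For a small dataset fixed in advance, lower variance may still be the right goal. Our asymptotic bounds contain logarithmic factors and unoptimised constants, so they do not predict the size of the effect in small dimensions. Thm. 4.1 concerns a proxy cost and does not optimise the exact normalised ratio.

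**Open problems.** We have not determined the optimum inside the windows $m\varepsilon\approx d^\ell$, or matched the moment lower bound for $p\ll d$. It would also be useful to know whether positive features obey a one-sided version of Thm. 3.1, since underestimation affects the denominator of attention.

## Appendix A: Lower bounds for arbitrary couplings

We first prove an inequality valid for all $d$ and $m$, and then deduce Thm. 3.1.

### A.1 Decomposing the variance

Put
$$\nu=\frac1m\sum_i\delta_{\omega_i}-\gamma,\qquad w(\omega)=e^{-\lambda\|\omega\|^2/2},\qquad S_j=\int w(\omega)\,\omega^{\otimes2j}\,d\nu(\omega).$$
We have $\Delta(z)=\int\cos(\omega^\top z)\,d\nu$ and
$$\mathbb E_Z\cos(\omega^\top Z)\cos(\omega'^\top Z)=w(\omega)w(\omega')\cosh(\lambda\omega^\top\omega').$$
Expand the hyperbolic cosine. The resulting terms are nonnegative and sum to at most one, so they can be integrated separately:
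$$V=\sum_{j\ge0}V_j,\qquad V_j=\frac{\lambda^{2j}}{(2j)!}\mathbb E\|S_j\|^2\ge0.\tag{4}$$

Write $\omega_i=r_iu_i$ with $\|u_i\|=1$, and set $S_j(u)=\langle S_j,u^{\otimes2j}\rangle$. Expand one factor in $\langle S_j,S_j\rangle$. The term integrated against $\gamma$ has mean zero, because $\mathbb ES_j=0$. Thus
$$V_j=\frac1m\sum_i\mathbb E\big[c_iS_j(u_i)\big],\qquad c_i=\frac{\lambda^{2j}r_i^{2j}w(\omega_i)}{(2j)!}.\tag{5}$$
Since $x^je^{-x/2}\le2^jj!\le(2j)!$ for $x\ge0$, we have $0\le c_i\le\lambda^j$.

### A.2 A trigonometric minorant

**Lemma A.1.** *For integers $j,K\ge1$ and $\beta>0$, let $H=(\pi jK/\beta)^2$. There is a finite sum $G(s)=\sum_tg_t\cos(\xi_ts)$ with $|\xi_t|\le\beta$ and $\sum_t|g_t|\le H^j$, such that $0\le G(s)\le s^{2j}$ for all $s$, and*
$$\mathbb E_{s\sim\mathcal N(0,1)}\big[s^{2j}-G(s)\big]\le\eta_j:=3j(2j+2K)^j(\beta^2/K)^K.$$

*Proof.* On $[-1,1]$ we have $\arcsin^2x=\sum_{r\ge1}e_rx^{2r}$, with $e_r\ge0$ and $\sum_re_r=\pi^2/4$. Set
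$$h=\frac{\beta}{2jK},\qquad T(s)=h^{-2}\sum_{r=1}^Ke_r\sin^{2r}(hs),\qquad G=T^j.$$
Then $0\le T(s)\le h^{-2}\arcsin^2(\sin hs)\le s^2$.

The absolute sum of cosine coefficients is submultiplicative, and it equals one for $\sin^2(hs)$. So it is at most $\pi^2/(4h^2)=H$ for $T$, and at most $H^j$ for $G$. The frequencies of $G$ are at most $2jKh=\beta$.

If $|hs|\le1$, then $s^2-T(s)$ is the omitted tail of the series, which is at most $h^{-2}(\pi^2/4)(hs)^{2K+2}$. If $|hs|>1$, it is at most $s^2$. In both cases $s^2-T(s)\le3s^2(hs)^{2K}$. Therefore
$$s^{2j}-G(s)\le3jh^{2K}s^{2j+2K}.$$
Finally, use $\mathbb Es^{2r}\le(2r)^r$ and $h^2(2j+2K)\le\beta^2/K$. ∎

### A.3 The finite-dimensional inequality

Define
$$\Gamma_\beta=\sup_{\|x\|\le\beta}\big|\mathbb E_Z\Delta(Z+x)\big|,\qquad v_{j,d}=\frac{\mathbb E\big[e^{-\lambda r_1^2}(\lambda r_1^2)^{2j}\big]}{(2j)!}.$$
Since $\lambda r_1^2\to\rho^2$ in probability and the integrand is bounded, $v_{j,d}\to v_j$.

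**Lemma A.2.** *With the parameters of Lemma A.1, every coupling satisfies*
$$mV_j\ge v_{j,d}-(\lambda H)^j\big(1+m\,\mathbb E\Gamma_\beta\big)-m\lambda^j\eta_j.\tag{6}$$

*Proof.* Fix the frequencies and an index $i$. Write $s=\omega^\top u_i$ and split
$$S_j(u_i)=\int w\,G(s)\,d\nu+\int w\,\big(s^{2j}-G(s)\big)\,d\nu.$$

Because $w(\omega)\cos(\xi\omega^\top u_i)=\mathbb E_Z\cos(\omega^\top(Z+\xi u_i))$, the first integral equals
$$\sum_tg_t\,\mathbb E_Z\Delta(Z+\xi_tu_i)\ge-H^j\Gamma_\beta.$$

The second integrand is nonnegative. In its empirical average, keep only the frequency $\omega_i$. Its Gaussian integral is at most $\eta_j$, since $w\le1$. Using $G\le H^j$, we obtain
$$S_j(u_i)\ge\frac{w(\omega_i)r_i^{2j}}m-\frac{H^j}m-H^j\Gamma_\beta-\eta_j.$$
Substitute into Eq. 5, and use $c_i\le\lambda^j$ on the three negative terms. ∎

### A.4 Proof of Thm. 3.1

Choose a fixed $J\ge\ell$ with $\tau_J\le\delta/4$. Take $K=\lceil\log d\rceil$. For bounded $\beta$ and $j\le J$, the quantity $\eta_j$ decays faster than every power of $d$.

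Sum Eq. 6 over $\ell\le j\le J$, and use Eqs. 3 and 4. For large $d$, provided $K^2\lambda/\beta^2\le1$, this gives
$$\frac\delta2\le C\left(\frac{K^2\lambda}{\beta^2}\right)^\ell\big(1+m\,\mathbb E\Gamma_\beta\big).\tag{7}$$

**Uniform error.** Set $\beta=(R-\rho)/2$. Gaussian concentration gives $\mathbb P(\|Z\|>R-\beta)\le e^{-cd}$. Since $|\Delta|\le2$,
$$\mathbb E\Gamma_\beta\le U+2e^{-cd}.$$
Eq. 7 now gives $mU\ge c(d/K^2)^\ell$.

If $m=O(d^\ell)$, then $m\lambda^j=O(1)$ for $\ell\le j\le J$. In that case a sufficiently large *constant* $K$ makes $\sum_{j=\ell}^Jm\lambda^j\eta_j\le\delta/8$. Eq. 7 still holds, and yields $U\ge c$.

**Moments.** Return to $K=\lceil\log d\rceil$ and set $\beta^2=\lambda p\le\rho^2$. Let $L_x$ be the density of $Z+x$ with respect to the law of $Z$, and put $p'=p/(p-1)$. For $\|x\|\le\beta$ and $p\ge2$,
$$\|L_x\|_{p'}=\exp\left(\frac{\|x\|^2}{2\lambda(p-1)}\right)\le e.$$
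Hölder's inequality in $Z$, followed by Jensen's inequality in the frequencies, gives $\mathbb E\Gamma_\beta\le eM_p$. Eq. 7 becomes
$$1+emM_p\ge c(p/K^2)^\ell.$$
For $p\ge(\log d)^3$ the right side tends to infinity, so the additive one can be absorbed. ∎

## Appendix B: Matching couplings

We bound the variance of one code block, then prove a uniform error bound for any suitable family of independent blocks.

### B.1 A single block

For $f\in L^2(\gamma)$, let $f_{>2\ell}$ be its projection onto Hermite degrees above $2\ell$.

**Lemma B.1.** *Fix $\ell\ge1$ and $\delta\in(0,1)$. For sufficiently large $M$, and then sufficiently large $d$, an unrotated block from Def. 3.3 has marginals $\gamma$ and the following properties.*

*(a) For every $f\in L^2(\gamma)$,*
$$\operatorname{Var}\sum_af(\omega_a)\le b\big(\|f_{>2\ell}\|_2^2+\delta\operatorname{Var}_\gamma f\big).$$

*(b) $\big\|\sum_a\omega_a\omega_a^\top\big\|_{\rm op}\le Cb\log d$, except with probability smaller than every inverse power of $d$.*

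*Proof.* Each $s^a$ is uniform on $\{\pm1\}^n$. Step 3 therefore gives $\omega_a\sim\gamma$. Write $(s,\omega)$ for a pair with the law of $(s^a,\omega_a)$.

**Step 1: parity checks.** Let $\pi_r$ be the probability that $\sum_{i=1}^rx_i^{2t-1}=0$ for all $1\le t\le\ell$. We claim that
$$\pi_r=0\quad(1\le r\le2\ell),\qquad b\pi_r\le1+CQ^{-1/2}\quad(2\ell<r\le n).\tag{8}$$
These are forms of the classical distance and weight estimates for BCH codes (MacWilliams and Sloane, 1977).

For the first claim, squaring shows that the power sums of orders $1,\dots,2\ell$ would all vanish. This is impossible for at most $2\ell$ distinct nonzero elements, by the Vandermonde determinant.

For the second, put $\kappa_r(a)=\mathbb E\prod_{i\le r}(-1)^{\operatorname{Tr}P_a(x_i)}$. Character orthogonality gives $b\pi_r=\sum_a\kappa_r(a)$. For $a\ne0$, the Weil–Carlitz–Uchiyama bound states that
$$\Big|\sum_{x\in\mathbb F_Q}(-1)^{\operatorname{Tr}P_a(x)}\Big|\le(2\ell-2)\sqrt Q.$$
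Hence $|\kappa_1|\le2\ell/\sqrt Q$ for large $Q$. Multiplying the product defining $\kappa_r$ by the sum of all $Q-1$ signs gives
$$(Q-1)\kappa_1\kappa_r=r\kappa_{r-1}+(Q-1-r)\kappa_{r+1}.$$

Induction yields $|\kappa_r|\le CQ^{-r/2}$ for $r\le2\ell+2$. Since $n\le(Q-1)/4$ and $|\kappa_1|\le1/2$, the same recurrence gives
$$|\kappa_{r+1}|\le\tfrac23|\kappa_r|+\tfrac13|\kappa_{r-1}|\qquad(r<n).$$
Thus $|\kappa_r|\le CQ^{-\ell-1/2}$ throughout $2\ell<r\le n$. Summing over $a\ne0$ proves Eq. 8.

**Step 2: the variance.** Assume $\mathbb Ef=0$. Let $F(s)=\mathbb E[f(\omega)\mid s]$ have Walsh coefficients $\widehat F(S)$. Conditional independence, followed by averaging over $\sigma$, gives
$$\operatorname{Var}\sum_af(\omega_a)=b\big(\|f\|_2^2-\|F\|_2^2\big)+b^2\sum_{S\ne\emptyset}\pi_{|S|}\widehat F(S)^2.$$
Let $\mathcal W$ be the space of polynomials in $s$ of degree at most $2\ell$. By Eq. 8, the variance is at most
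$$b(1+CQ^{-1/2})\operatorname{dist}_{L^2}(f(\omega),\mathcal W)^2.\tag{9}$$

**Step 3: from signs to Hermite polynomials.** In one group, let $g$ be the Gaussian coordinate and let $Y_M$ be the sum of the signs divided by $\sqrt M$. These are quantile-coupled. The central limit theorem and uniform subgaussian bounds give $\|Y_M-g\|_p\to0$ for every finite $p$.

Let $h_r$ be the normalised Hermite polynomials, and set $\psi_r=h_r(Y_M)-\mathbb Eh_r(Y_M)$. Each $\psi_r$ is centred and has degree at most $r$ in the signs. Moreover,
$$\zeta_M:=\max_{1\le r\le2\ell}\|h_r(g)-\psi_r\|_2\to0.$$

For a multi-index $\mathbf r$ with $1\le|\mathbf r|\le2\ell$, define
$$D_{\mathbf r}=\prod_{i:r_i>0}h_{r_i}(\omega^{(i)})-\prod_{i:r_i>0}\psi_{r_i}^{(i)},$$
where the superscript identifies the coordinate and its group. The second product belongs to $\mathcal W$. Telescoping and independence give
$$\|D_{\mathbf r}\|_2\le2\ell\zeta_M(1+\zeta_M)^{2\ell}.$$

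Differences with distinct supports are orthogonal, because every factor is centred. At most $2^{2\ell}$ multi-indices share a support. Expanding $f$ in the Hermite basis therefore gives
$$\operatorname{dist}(f(\omega),\mathcal W)\le\|f_{>2\ell}\|_2+2^{\ell+1}\ell\zeta_M(1+\zeta_M)^{2\ell}\|f\|_2.$$
The last coefficient tends to zero with $M$, independently of $d$. Together with Eq. 9, this proves (a).

**Step 4: the operator norm.** Let $W$ be the $b\times d$ frequency matrix. Given the signs, $W-\mathbb E[W\mid\text{signs}]$ has independent centred entries, whose subgaussian norms are bounded in terms of $M$. Such a matrix has norm at most $C(\sqrt b+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Thm. 4.4.5). Taking $t=\sqrt d$ gives $C\sqrt b$.

The conditional mean has a Walsh expansion
$$\mathbb E[W\mid\text{signs}]=\sum_{\emptyset\ne S\subseteq[M]}c_SW_S,\qquad |c_S|\le1.$$
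Here the $(a,i)$ entry of $W_S$ is the product of the signs at positions $S$ in group $i$ of $s^a$. Each column is a signed character of $\mathbb F_Q^\ell$.

Let $y_i$ be the sum of the field elements at these positions. Columns with different values of $y_i$ are orthogonal. Hence $\|W_S\|_{\rm op}^2$ is at most $b$ times the largest multiplicity among $y_1,\dots,y_d$.

Conditionally on earlier groups, $y_i$ takes any specified value with probability at most $1/(Q-1-n)\le1/d$. A multiplicity of at least $r$ therefore has probability at most
$$Q\binom dr d^{-r}\le Q/r!.$$
Take $r=\lceil\log d\rceil$ and combine the boundedly many choices of $S$. This proves (b). ∎

### B.2 Uniform error of independent blocks

**Lemma B.2.** *Suppose a block of $b$ frequencies with marginals $\gamma$ satisfies Lemma B.1(b) and*
$$\operatorname{Var}\sum_af(\omega_a)\le2b\operatorname{Var}_\gamma f\qquad(f\in L^2(\gamma)).\tag{10}$$
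*Then $\lfloor m/b\rfloor$ independent, independently rotated blocks, completed by independent Gaussian frequencies, satisfy*
$$U\le C\left(\sqrt{\frac{d\log d}m}+\frac{b(\log d)^2}m\right).$$

*Proof.* The leftover frequencies contribute at most $2b/m$. For each unrotated block $B$, define
$$F_{B,t}(u)=\sum_{\omega\in B}\cos(t\,\omega^\top u),\qquad 0\le t\le R.$$
Write $\mathbb E_u$ for the uniform average over the unit sphere and $\nabla_S$ for the spherical gradient.

**Radial error.** Set
$$D(t)=\sum_B\big(\mathbb E_uF_{B,t}-be^{-t^2/2}\big).$$
The function $\omega\mapsto\partial_t\mathbb E_u\cos(t\omega^\top u)$ has second moment at most one. Eq. 10 and independence give $\mathbb ED'(t)^2\le2m$. Since $D(0)=0$,
$$\mathbb E\sup_{t\le R}|D(t)|\le R\sqrt{2m}.\tag{11}$$

**Gradients.** For fixed $u$ and $s=\omega^\top u$,
$$\partial_t\nabla_SF_{B,t}(u)=-\sum_{\omega\in B}\big(\sin(ts)+ts\cos(ts)\big)(I-uu^\top)\omega.$$
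Under $\gamma$, each of the $d-1$ tangential coordinates of a summand is centred and has second moment at most $4R^2$. Apply Eq. 10 to these coordinates. Integrating from $t=0$ and using Cauchy–Schwarz gives
$$\mathbb E\sup_{t\le R}\mathbb E_u\|\nabla_SF_{B,t}\|^2\le8R^4b(d-1).$$
Consequently,
$$\Sigma:=\frac2{d-1}\sum_B\sup_{t\le R}\mathbb E_u\|\nabla_SF_{B,t}\|^2\quad\text{satisfies}\quad\mathbb E\Sigma\le16R^4m.\tag{12}$$

**Second-order concentration.** Condition on the unrotated blocks. We may assume that all of them satisfy $\|\sum_{\omega\in B}\omega\omega^\top\|_{\rm op}\le\Lambda:=Cb\log d$. The complementary event contributes $o(1/m)$ to $U$, because $|\Delta|\le2$.

The Euclidean Hessian of $F_{B,t}$ has operator norm at most $R^2\Lambda$, and its gradient vanishes at the origin. It follows that $\nabla_SF_{B,t}=(I-uu^\top)\nabla F_{B,t}$ is $3R^2\Lambda$-Lipschitz on the sphere.

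Put $\varsigma=1/(d-1)$. The sphere satisfies $\operatorname{Ent}(f^2)\le2\varsigma\,\mathbb E_u\|\nabla_Sf\|^2$ (Mueller and Weissler, 1982). We use two consequences, due respectively to Bobkov and Götze (1999) and Aida et al. (1994):
$$\mathbb E_ue^{f-\mathbb E_uf}\le\mathbb E_ue^{\varsigma\|\nabla_Sf\|^2},\qquad \mathbb E_ue^{xg^2}\le\exp\left(\frac{x\,\mathbb E_ug^2}{1-2\varsigma x}\right).$$
Here $f$ is smooth, $g$ is $1$-Lipschitz and $0\le x<1/(2\varsigma)$. Their combination follows Bobkov et al. (2017).

Take $f=\theta F_{B,t}$ and $g=\|\nabla_SF_{B,t}\|/(3R^2\Lambda)$. For $|\theta|\le\theta_0:=(d-1)/(6R^2\Lambda)$, we obtain
$$\log\mathbb E_ue^{\theta(F_{B,t}-\mathbb E_uF_{B,t})}\le\frac{2\theta^2}{d-1}\mathbb E_u\|\nabla_SF_{B,t}\|^2.$$

For a fixed input $z$ of norm $t$, the block rotations produce independent uniform directions $u_B$. Its angular error
$$Y_z=\sum_B\big(F_{B,t}(u_B)-\mathbb E_uF_{B,t}\big)$$
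therefore has conditional moment generating function at most $e^{\Sigma\theta^2}$ for $|\theta|\le\theta_0$.

**The supremum.** Choose a $1/m$-net of the ball with at most $(1+2Rm)^d$ points. Let $h=O(d\log d)$ be the logarithm of twice its size. Conditionally on the blocks,
$$\mathbb E\max_{z\text{ in the net}}|Y_z|\le\inf_{0<\theta\le\theta_0}\left(\frac h\theta+\Sigma\theta\right)\le2\sqrt{\Sigma h}+\frac{2h}{\theta_0}.$$
By Eq. 12, the expectation of this bound is at most $C(\sqrt{md\log d}+b(\log d)^2)$.

Finally, $\Delta$ has Lipschitz constant at most $1+m^{-1}\sum_i\|\omega_i\|$. Passing from the net to the ball costs at most $(1+\sqrt d)/m$ in expectation. Dividing the radial and angular bounds by $m$ and adding these terms proves the lemma. ∎

**Proof of Thm. 3.4.** Lemma B.1(a) implies Eq. 10. Since $b\le(8Md)^\ell$, Lemma B.2 gives the bound on $U$.

For the variance, condition on the rotations and apply Lemma B.1(a) to $f(\omega)=\cos(\omega^\top z)$, with $z$ rotated accordingly. The blocks are independent and conditionally unbiased, and $\operatorname{Var}f\le1$. Thus, for every $z$,
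$$m\operatorname{Var}\widehat k(z)\le e^{-\|z\|^2}\sum_{j>\ell}\frac{\|z\|^{4j}}{(2j)!}+\delta+\frac bm.$$
The first term is bounded and continuous in $\|z\|$. Its average at $z=Z$ tends to $\tau_\ell$. ∎

### B.3 Orthogonal blocks

Take $b=d$ Haar orthonormal directions with independent $\chi_d$ norms. The identity preceding Eq. 4 shows that the covariance of two distinct cosine features, averaged over $Z$, is
$$(1+\lambda)^{-d}-(1+2\lambda)^{-d/2}=-\frac{v_1}d+O(d^{-2}).$$
Hence $mV\to\tau_0-v_1=\tau_1$ when $m/d\to\infty$, in agreement with Yu et al. (2016).

To check Eq. 10, average $f$ over the independent radius and expand in spherical harmonics. Conditional expectation onto an orthogonal direction has eigenvalue zero in odd degrees. In degree $2j$, its eigenvalue is
$$(-1)^j\prod_{r=1}^j\frac{2r-1}{d+2r-3}.$$
Every eigenvalue in positive degree is therefore at most $3/(d^2-1)$. It follows that
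$$\operatorname{Var}\sum_{i=1}^df(\omega_i)\le d\left(1+\frac3{d+1}\right)\operatorname{Var}_\gamma f\le2d\operatorname{Var}_\gamma f.$$

Also $\|\sum_i\omega_i\omega_i^\top\|_{\rm op}=\max_i\|\omega_i\|^2\le2d$, except with exponentially small probability. Lemma B.2 applies. It gives $U=O(\sqrt{d\log d/m})$ when $m=d^{\alpha+o(1)}$ and $\alpha>1$, which completes Corollary 3.5. ∎

## Appendix C: Proof of Thm. 4.1

For $u$ uniform on the unit sphere, $\mathbb Ee^{x^\top u}=\Psi(\|x\|^2)$, where
$$\Psi(s)=\sum_{r\ge0}\frac{(s/4)^r}{r!\,(d/2)_r}\le e^{\sqrt s}$$
and $(\cdot)_r$ is the rising factorial. The upper bound ensures that all expectations below are finite.

By exchangeability of the keys,
$$\mathcal A=(1-1/N)\,\mathbb E_{q,y}\big[\operatorname{Var}X_1-\operatorname{Cov}(X_1,X_2)\big].$$
The means of the estimates, and all terms involving a single frequency, do not depend on the coupling.

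Consider two orthogonal frequencies with squared norms $s,t$. Their sum has squared norm $s+t$. Up to fixed positive factors, their contributions to $\mathcal K$ and $\mathcal A$ are
$$c_{\mathcal K}(s,t)=\Psi\big(r_q^2(s+t)\big)\Psi\big(r_y^2(s+t)\big),$$
$$c_{\mathcal A}(s,t)=\Psi\big(r_q^2(s+t)\big)\Big[\Psi\big(r_y^2(s+t)\big)-\Psi(r_y^2s)\Psi(r_y^2t)\Big].$$

The coefficient of $s^it^j$ in the square bracket is
$$\frac{(r_y^2/4)^{i+j}}{i!\,j!}\left(\frac1{(d/2)_{i+j}}-\frac1{(d/2)_i(d/2)_j}\right).$$
It vanishes if $ij=0$ and is negative otherwise. So both $c_{\mathcal K}$ and $-c_{\mathcal A}$ have nonnegative coefficients, with a strictly positive coefficient of $st$.

Since $s$ and $t$ have the same law, Hölder's inequality gives $\mathbb Es^it^j\le\mathbb Es^{i+j}$. Equal norms attain all these bounds for all pairs simultaneously. Equality for $i=j=1$ forces $\mathbb E(s-t)^2=0$. This proves optimality and uniqueness.

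For a negative monotone pair, $t$ is a strictly decreasing function of $s$. Chebyshev's association inequality gives $\mathbb Es^it^j\le\mathbb Es^i\,\mathbb Et^j$, strictly when $i=j=1$. All other pairs under pairwise norm coupling have independent norms. Summing over pairs gives both strict comparisons. ∎
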